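# Sharp Row-Count Bounds for the Geometric Gaussian Kaczmarz Method on Nearly Square Gaussian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves matching bounds for the number of rows used by the geometric Gaussian Kaczmarz (GGK) method of [1]. Let $A$ be an $m\times n$ Gaussian matrix for which $\kappa=m/(|m-n|+1)$ is large, and generate the right-hand side from a solution independent of $A$. For a fixed threshold $\eta$ and a zero initial guess, with high probability GGK uses $\Theta(m\varepsilon^{-4})$ rows, counted with repetition, to reach relative error $\varepsilon$ or relative residual $\varepsilon^3$. This holds for all small $\varepsilon$ down to a constant multiple of $\kappa^{-1/2}$. We also consider square Gaussian systems with a prescribed right-hand side, and allow any weight vectors whose nonzero squared entries differ by at most a factor $1/\eta$. For $n^{-1/2}\le\eta\le1$, the best such weights halve the error in $\Theta(\eta^2\ln^2(\mathrm e/\eta)\,n^2)$ projections.

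## Keywords

Gaussian Kaczmarz, Lower Bound, Average-Case Complexity, Restricted Singular Value

## 1. Introduction

Consider a consistent linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}$$

with least-norm solution $x^*=A^\dagger b$. The Kaczmarz method [2] projects the iterate onto one equation at a time. The Gaussian Kaczmarz process of Gower and Richtárik [3] projects onto a combination of equations:

$$x_{k+1}=x_k+\alpha_kA^{\mathrm T}\zeta_k,\qquad \alpha_k=\frac{\zeta_k^{\mathrm T}r_k}{\|A^{\mathrm T}\zeta_k\|^2},\qquad r_k=b-Ax_k. \tag{2}$$

Several methods differ only in the weight vector $\zeta_k$. It is a coordinate vector in the randomized method of Strohmer and Vershynin [4] and in the greedy randomized Kaczmarz (GRK) method of Bai and Wu [5]. It is the residual restricted to a greedy block $\tau_k$ in the fast deterministic block Kaczmarz (FDBK) method of Chen and Huang [6]. In the GGK method of Wen, Yin, Liao and Huang [1], the block consists of the hyperplanes whose squared distance from $x_k$ is at least $\eta$ times the largest one. They proved

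$$\|x_{k+1}-x^*\|^2\le\left(1-\eta\,\frac{\|A_{\tau_k}\|_F^2}{\|A_{\tau_k}\|^2}\,\frac{\sigma_{\min}^2}{\|A\|_F^2}\right)\|x_k-x^*\|^2, \tag{3}$$

where $\sigma_{\min}$ is the smallest nonzero singular value. Xiao, Yin and Zheng [7] later gave estimates of the same type for a larger family.

The dense tests in [1] use a Gaussian matrix and an independent random solution. For a nearly square Gaussian matrix, the condition number has order

$$\kappa=\frac{m}{|m-n|+1},$$

and (3) controls the *row count* $W_k=\sum_{j<k}|\tau_j|$. For fixed $\eta$, it gives relative error $\varepsilon$ within $O(m\kappa^2\ln(1/\varepsilon))$ rows. We ask how far this estimate can be improved, by a better analysis or by a better choice of blocks.

Lower bounds on specially constructed matrices are known for greedy coordinate descent [8], for the cyclic Kaczmarz method [9], and for general matrix-vector algorithms, where the bound has order $\operatorname{cond}(A)\ln(1/\varepsilon)$ [10]. For random data, Moucer, Taylor and Bach [11] estimated the linear-rate guarantees of greedy coordinate descent. Exact average-case rates are known for gradient methods whose error is a fixed polynomial in $A^{\mathrm T}A$ applied to the initial error [12] [13]. Thresholding destroys that structure. Greedy methods can instead be analyzed as matching pursuit [14], but the worst-case exponent of matching pursuit is suboptimal [15]. To our knowledge, matching bounds for a greedy Kaczmarz method on square Gaussian systems were not known.

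Here we prove that, for fixed $\eta$ and large $\kappa$, the row count has order $m\varepsilon^{-4}$ for small $\varepsilon\gtrsim\kappa^{-1/2}$. For $m=n$ and fixed $\varepsilon$, this replaces $O(n^3)$ by $\Theta(n)$. At $\varepsilon\asymp n^{-1/2}$, it shows that order $n^3$ is necessary. The proof has two new ingredients: an inequality between residual and error along the greedy trajectory, and a sharp lower bound for $\|A^{\mathrm T}\zeta\|$ when the nonzero entries of $\zeta$ have comparable sizes. The potential used for the first is inspired by DeVore and Temlyakov [14]. The second is related to the no-gaps delocalization of Rudelson and Vershynin [16], but concerns gaps among the values of the entries.

Section 2 proves the two-sided estimate for GGK. Section 3 determines the best possible performance of all weights of comparable size on square Gaussian systems. Section 4 lists what remains open.

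## 2. A Two-Sided Estimate for the Geometric Gaussian Kaczmarz Algorithm

**Algorithm 1** restates the method of [1]. The $i$th row of $A$ is $A^{(i)}$, and $\|\cdot\|$ is the Euclidean or spectral norm.

> **Algorithm 1.** The GGK algorithm [1].
>
> Data: $A$, $b$, $x_0=0$, $\eta\in(0,1]$. For $k=0,1,\dots$, while $r_k\ne0$:
>
> 1. Set $d_i^k=|r_k^{(i)}|/\|A^{(i)}\|$.
> 2. Set $\tau_k=\{i:(d_i^k)^2\ge\eta\max_j(d_j^k)^2\}$.
> 3. Let $\zeta_k$ equal $r_k$ on $\tau_k$ and zero elsewhere.
> 4. Compute $x_{k+1}$ by (2).

A common scaling of $A$ and $b$ does not affect the iterates, so we let $A$ have independent $N(0,1/m)$ entries. The letters $c,C$ denote positive absolute constants, and $c_\delta,C_\delta$ depend only on a failure probability $\delta$. Put

$$\beta=\eta\ln(\mathrm e/\eta)\in(0,1].$$

**Theorem 1.** For every $\delta\in(0,1)$ there is $K=K(\delta)$ with the following property. Let $b=Ax^\natural$, where $x^\natural\neq0$ is independent of $A$, and suppose $\beta\kappa\ge K$. With probability at least $1-\delta$, the following holds for all $\varepsilon\in[K\kappa^{-1/2},c]$. If **Algorithm 1** is stopped at the first $k$ with $\|x_k-x^*\|\le\varepsilon\|x^*\|$, then

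$$c\beta^2m\varepsilon^{-4}\le W_k\le Cm\varepsilon^{-4}. \tag{4}$$

The same bounds hold if it is stopped at the first $k$ with $\|r_k\|\le\varepsilon^3\|b\|$. In both cases $k\ge c\beta^2\varepsilon^{-4}$.

We use three known facts. Here $\mathrm{gw}(T)=\mathbb E\sup_{y\in T}g^{\mathrm T}y$ for a standard Gaussian vector $g$, $\operatorname{rad}(T)=\sup_{y\in T}\|y\|$, and $\Gamma$ is a standard Gaussian matrix.

- **Small singular values** ([17], [18, Corollary 1.11]). If $m=n$, the $j$th smallest singular value of $A$ lies in $[cj/m,Cj/m]$ with probability at least $1-\mathrm e^{-cj}$.
- **Gordon's inequality** [19]. If $\Gamma$ has $\ell$ rows and $T$ is a set of unit vectors, then $\inf_{y\in T}\|\Gamma y\|\ge\sqrt{\ell-1}-\mathrm{gw}(T)-u$ with probability at least $1-\mathrm e^{-u^2/2}$.
- **Chevet's inequality** [20]. For bounded symmetric sets $Y,Z$,
$$\mathbb E\sup_{y\in Y,z\in Z}z^{\mathrm T}\Gamma y\le C\big(\mathrm{gw}(Y)\operatorname{rad}(Z)+\mathrm{gw}(Z)\operatorname{rad}(Y)\big).$$

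Write $AA^{\mathrm T}=U\Sigma^2U^{\mathrm T}$, where $\Sigma=\operatorname{diag}(s_1,\dots,s_m)$ and $0\le s_1\le\dots\le s_m$. By rotation invariance, we may take $U=(u_1,\dots,u_m)$ Haar distributed and independent of $\Sigma$. Let $P_s$ be the orthogonal projector onto the right singular vectors with singular value in $(0,s]$. By homogeneity we normalize $\|x^*\|=1$.

**Lemma 1.** Let $b$ be as in Theorem 1. There is an integer $K_0=K_0(\delta)\ge2$ such that, if $\kappa\ge K_0$, the following hold with probability at least $1-\delta$. The constants $c_1,c_2>0$ and $C_1,C_2\ge1$ are absolute.

(a) $\|A\|\le3$ and $\max_i\|A^{(i)}\|\le1.001\min_i\|A^{(i)}\|$.

(b) $c_1j/m\le s_j\le C_1j/m$ for $j_0\le j\le m$, where $j_0=K_0m/\kappa$.

(c) If $\|A^{\mathrm T}y\|\le t_0\|y\|$, where $t_0=10^{-5}$, then $\|y\|_1\ge0.79\sqrt m\,\|y\|$.

(d) $c_2s\le\|P_sx^*\|^2\le C_2s$ for $s_*\le s\le1$, where $s_*=C_1K_0/\kappa$.

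*Proof.* Put $D=|m-n|$. We have $m\ge K_0$ and $D\le m/K_0$, so (a) follows from standard Gaussian concentration.

For (b), let $B$ be an $m\times m$ Gaussian matrix that shares its first $\min(m,n)$ columns with $A$. The matrix $AA^{\mathrm T}-BB^{\mathrm T}$ has rank at most $D$, so $s_{j-D}(B)\le s_j\le s_{j+D}(B)$. When $j+D>m$, use $s_j\le3$ for the upper bound. Apply the singular value estimate to $B$, with a union bound over the indices at least $j_0/2$.

For (c), let $T$ be the set of unit vectors with $\|y\|_1\le0.79\sqrt m$. For $y\in T$ and $u>0$,

$$g^{\mathrm T}y\le0.79u\sqrt m+\Big(\sum_i(|g_i|-u)^2\Big)^{1/2}.$$

Taking $u=0.007$ gives

$$\frac{\mathrm{gw}(T)}{\sqrt m}\le1-\big(\sqrt{2/\pi}-0.79\big)u+\frac{u^2}2\le1-3\cdot10^{-5}.$$

Since $\sqrt{n-1}\ge(1-1/\kappa)\sqrt m$, Gordon's inequality gives $\|A^{\mathrm T}y\|>t_0$ on $T$ with the required probability.

For (d), condition on $\Sigma$. The coordinates of $x^*$ along the right singular vectors are proportional to independent standard normal variables $\gamma_j$, $(m-n)_+<j\le m$. Except with probability $C\mathrm e^{-cj_0}$,

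$$J/4\le\sum_{j\le J}\gamma_j^2\le2J\qquad(j_0\le J\le m).$$

For $s_*\le s\le1$, part (b) shows that the number of indices with $s_j\le s$ is at least $j_0$ and lies between $sm/(2C_1)$ and $sm/c_1$. This gives (d). □

The upper bound in (d) also holds for $s>1$. Summing it over dyadic intervals gives, for every $s\ge s_*$,

$$x^*=P_sx^*+A^{\mathrm T}y_s,\qquad\|y_s\|^2\le\sum_{i\ge0}\frac{C_22^{i+1}s}{(2^is)^2}=\frac{4C_2}s. \tag{5}$$

Call a nonzero vector $\zeta$ **$\eta$-balanced** if each of its nonzero entries has square at least $\eta\|\zeta\|_\infty^2$. Under (a), the weight vectors of **Algorithm 1** are $(\eta/2)$-balanced.

**Lemma 2.** If $\beta\kappa\ge K(\delta)$, then with probability at least $1-\delta$,

$$\|A^{\mathrm T}\zeta\|\ge c\beta\|\zeta\|\quad\text{for every }\eta\text{-balanced }\zeta\in\mathbb R^m.$$

*Proof.* Condition on a $\Sigma$ satisfying (b). We will choose a small absolute constant $\theta$, and then a sufficiently small absolute constant $c_3\le\theta$. The constants $c,C$ within this proof do not depend on them. Put

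$$p=c_3\sqrt\beta,\qquad\rho=\theta p,\qquad t=c_1\rho^2,\qquad J=\lceil\rho m\rceil.$$

For $K$ large, we have $j_0\le p^2m\le J\le2\rho m$, and $pm$ is as large as needed in terms of $\delta$. Let

$$X=\{y:\|y\|=1,\ \|\Sigma y\|\le t\}.$$

Since $\|A^{\mathrm T}Uy\|=\|\Sigma y\|$, it suffices to show that $UX$ contains no $\eta$-balanced vector.

*A net of $X$.* For $y\in X$, the coordinates with $j>J$ have norm at most $\rho$. The first $J$ coordinates lie in the ellipsoid with semiaxes

$$a_j=\sqrt2\quad(j<j_0),\qquad a_j=\sqrt2\,\rho J/j\quad(j_0\le j\le J).$$

All these semiaxes are at least $\rho$. Choose a maximal set $\mathcal N\subset X$ whose projections onto the first $J$ coordinates are $\rho$-separated. It is a $3\rho$-net of $X$. Comparing volumes gives

$$|\mathcal N|\le\prod_{j\le J}\frac{3a_j}\rho\le(3\sqrt2)^J\rho^{-j_0}\frac{J^J}{J!}\le12^J\rho^{-j_0}\le\mathrm e^{6\theta pm}. \tag{6}$$

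The last step uses $p\ln(1/(\theta p))\le\theta$, which holds for small $c_3$.

*One net point.* Fix $y^0\in\mathcal N$. The vector $\xi=Uy^0$ is distributed as $g/\|g\|$. For small $p$, each of the events $2p\le|g_i|\le4p$ and $|g_i|\ge\sqrt{\ln(1/p)}$ has probability at least $p$. Hence, except with probability $C\mathrm e^{-cpm}$, there are sets $S,S'$ of size $\ell=\lceil pm/2\rceil$, determined by $\xi$, such that

$$p\le\sqrt m\,|\xi_i|\le8p\quad(i\in S),\qquad\sqrt m\,|\xi_i|\ge\tfrac12\sqrt{\ln(1/p)}\quad(i\in S'). \tag{7}$$

*Perturbations of that point.* Let $Y=\{w\perp y^0:\|w\|\le3\rho,\ \|\Sigma w\|\le2t\}$. Every $w\in Y$ satisfies $\sum_j(s_j^2+\rho^2)w_j^2\le C\rho^4$. Therefore

$$\mathrm{gw}(Y)\le C\rho^2\Big(\sum_j\frac1{s_j^2+\rho^2}\Big)^{1/2}\le C\rho^2\Big(\frac J{\rho^2}+\frac{m^2}{c_1^2J}\Big)^{1/2}\le C\rho\sqrt{pm}.$$

Given $\xi$, the restriction $V$ of $U$ to $(y^0)^\perp$ is a Haar isometry onto $\xi^\perp$. On linear maps between these spaces define the seminorm

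$$F(V)=\sup_{w\in Y}\|(Vw)_{S\cup S'}\|.$$

We compare $V$ with a standard Gaussian map $\Gamma$, following Marcus and Pisier [21]. The polar decomposition gives $\Gamma=VH$ in law, where $H$ is independent of $V$ and $\mathbb EH=\mu I$ with $\mu\ge c\sqrt m$. The function $F$ is $3\rho$-Lipschitz in the Frobenius norm. Jensen's inequality and Gaussian concentration give, for $\lambda>0$,

$$\mathbb E\,\mathrm e^{\lambda\mu F(V)}\le\mathbb E\,\mathrm e^{\lambda F(\Gamma)}\le\exp\big(\lambda\,\mathbb EF(\Gamma)+\tfrac92\lambda^2\rho^2\big).$$

By Chevet's inequality, $\mathbb EF(\Gamma)\le C(\mathrm{gw}(Y)+\rho\sqrt\ell)\le C\rho\sqrt{pm}$. Thus

$$F(V)\le C\rho\sqrt p \tag{8}$$

except with probability $\mathrm e^{-pm}$. For small $\theta$, (6) shows that (7) and (8) hold at all net points except with probability $C\mathrm e^{-cpm}$.

*The entries of $Uy$.* Write $y\in X$ as $y=\nu y^0+w$, where $y^0$ is a nearest net point, $\nu=y^{\mathrm T}y^0\in[1/2,1]$, and $w\in Y$. By (8), at most $C\theta^2pm$ indices in $S\cup S'$ satisfy $\sqrt m\,|(Uw)_i|>p/4$. This number is less than $\ell$ for small $\theta$.

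It follows that $\sqrt m\,Uy$ has one entry with modulus in $[p/4,9p]$ and another with modulus at least $\frac18\sqrt{\ln(1/p)}$. Since $\beta\le2\sqrt\eta$, we have $\ln(1/p)\ge\frac14\ln(\mathrm e/\eta)$. The squared ratio of these two entries is therefore at most

$$\frac{72^2p^2}{\ln(1/p)}\le4\cdot72^2c_3^2\,\eta<\eta.$$

So $Uy$ is not $\eta$-balanced. □

For any process (2) with $x_0=0$, define

$$e_k=x^*-x_k,\qquad E_k=\|e_k\|^2,\qquad\Delta_k=E_k-E_{k+1}=\alpha_k^2\|A^{\mathrm T}\zeta_k\|^2,$$

$$z_k=\sum_{j<k}\alpha_j\zeta_j,\qquad L_k=\frac1{\sqrt m}\sum_{j<k}|\alpha_j|\,\|\zeta_j\|_1.$$

Then $x_k=A^{\mathrm T}z_k$ and $r_k=Ae_k$. In general $\tau_j$ denotes the support of $\zeta_j$. If every weight vector satisfies the bound of Lemma 2, the Cauchy–Schwarz inequality gives, for $i\le k$,

$$L_k-L_i\le\frac C\beta\sum_{j=i}^{k-1}\sqrt{\frac{|\tau_j|\Delta_j}m}\le\frac C\beta\sqrt{\frac{W_kE_i}m}. \tag{9}$$

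In **Algorithm 1**, the block contains the largest of the numbers $(d_i^k)^2$. Their average with weights $\|A^{(i)}\|^2$ is at least the weighted average over all rows:

$$\frac{\|\zeta_k\|^2}{\|A_{\tau_k}\|_F^2}\ge\frac{\|r_k\|^2}{\|A\|_F^2}. \tag{10}$$

By (a), $\sqrt{|\tau_k|/m}\,\|r_k\|\le1.001\|\zeta_k\|$ and $\alpha_k\ge1/9$. Since $\Delta_k=\alpha_k\|\zeta_k\|^2$, we obtain

$$\|r_k\|(L_{k+1}-L_k)\le1.001\Delta_k,\qquad|\tau_k|\,\|r_k\|^2\le10m\Delta_k. \tag{11}$$

The next lemma shows that the greedy steps cannot move the error prematurely onto the smallest singular directions.

**Lemma 3.** Assume (a), (c) and (d). For every $\eta\in(0,1]$, the iterates of **Algorithm 1** satisfy

$$\|r_k\|\ge cE_k^{3/2}\quad\text{whenever}\quad E_k\ge E_*:=200^2C_2s_*.$$

*Proof.* Consider an iterate with $E\ge E_*$, and omit its index. Using (5) with $s=E/(200^2C_2)$ gives

$$|e^{\mathrm T}x^*|\le0.005E+400C_2\|r\|/\sqrt E.$$

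Also $-z^{\mathrm T}r=E-e^{\mathrm T}x^*$. With $C_3=80000C_2$, it follows that

$$E^{3/2}\le C_3\|r\|\qquad\text{or}\qquad-z^{\mathrm T}r\ge0.99E. \tag{12}$$

We will bound the potential $\Phi=\|z\|\sqrt E$.

Divide the iterations into windows. Set $k_0=0$, and let $k_{l+1}$ be the first $k>k_l$ with $\|r_k\|\le0.995\|r_{k_l}\|$. Such an index exists while $r_{k_l}\ne0$, because (11) implies $\sum_k\|r_k\|^2<\infty$. Moreover, $\sum_l\|r_{k_l}\|\le600$.

Take a window with initial values $z,r,E,\Phi$, where $E\ge E_*$. Write the final values of $z,E,\Phi$ as $z+a$, $(1-h)E$ and $\Phi'$, with $0\le h\le1$. Expanding $\|e-A^{\mathrm T}a\|^2$ and summing (11) give

$$2a^{\mathrm T}r=hE+\|A^{\mathrm T}a\|^2,\qquad\frac{\|a\|_1}{\sqrt m}\,\|r\|\le\frac{1.001}{0.995}\,hE. \tag{13}$$

*Case 1: $\|A^{\mathrm T}a\|>t_0\|a\|$.* The identity in (13) gives $t_0^2\|a\|^2\le2\|a\|\|r\|$. Hence $\Phi'\le\Phi+2t_0^{-2}\|r\|$.

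In the other two cases $\|A^{\mathrm T}a\|\le t_0\|a\|$, so (c) and (13) give

$$\|a\|\,\|r\|\le1.28\,hE. \tag{14}$$

*Case 2: the first alternative in (12) holds.* Then $\|a\|\sqrt E\le1.28C_3h$, and

$$\Phi'\le(1-h/2)\Phi+1.28C_3h\le\max(\Phi,3C_3).$$

*Case 3: the second alternative holds.* We use Buzano's inequality [22],

$$2(a^{\mathrm T}z)(z^{\mathrm T}v)\le\|z\|^2\big(\|a\|\|v\|+a^{\mathrm T}v\big),$$

which holds because $2zz^{\mathrm T}/\|z\|^2-I$ is orthogonal. For $v=-r$, (13) and (14) bound its right-hand side by $0.78hE\|z\|^2$. Since $z^{\mathrm T}v\ge0.99E$, we get

$$2a^{\mathrm T}z\le0.8h\|z\|^2.$$

Also $0.99E\le\|z\|\|r\|$, so (14) gives $\|a\|^2\le1.7h^2\|z\|^2$. Therefore

$$(\Phi')^2\le(1+0.8h+1.7h^2)(1-h)\Phi^2=\big[1-h(0.2-0.9h+1.7h^2)\big]\Phi^2\le\Phi^2.$$

The last step holds because $0.9^2<4\cdot0.2\cdot1.7$.

Initially $\Phi=0$. The three cases show that $\Phi\le3C_3+1200t_0^{-2}$ at the start of every window with $E\ge E_*$. Either alternative in (12) then gives $\|r\|\ge cE^{3/2}$ at that index. Until the next window starts, the residual norm stays above $0.995\|r\|$ and the error does not increase. □

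*Proof of Theorem 1.* Apply Lemma 1, and Lemma 2 with $\eta/2$, each with failure probability $\delta/2$. Replacing $\eta$ by $\eta/2$ changes $\beta$ by at most a factor of two. For large $K$, the ratio $\varepsilon^2/s_*$ exceeds any prescribed absolute constant. In particular, $\varepsilon^2\ge E_*$.

Let $k(\varepsilon)$ be the first index with $E_k\le\varepsilon^2$. For $q>1$, comparison with an integral, with the last term treated separately, gives

$$\sum_{j<k(\varepsilon)}\frac{\Delta_j}{E_j^q}\le\int_{\varepsilon^2}^1E^{-q}\,dE+\varepsilon^{2-2q}\le\frac q{q-1}\,\varepsilon^{2-2q}.$$

Combine this, for $q=3$ and $q=3/2$, with (11) and Lemma 3. We obtain

$$W_{k(\varepsilon)}\le Cm\varepsilon^{-4},\qquad L_{k(\varepsilon)}\le C_4/\varepsilon. \tag{15}$$

The first inequality is the upper bound in (4).

For the lower bound, let $k=k(\varepsilon)$ and $s=4\varepsilon^2/c_2$. By (d), $\|P_sx^*\|\ge2\varepsilon$. Hence

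$$\varepsilon\le\|P_sx_k\|=\|P_sA^{\mathrm T}z_k\|\le s\|z_k\|,$$

so $\|z_k\|\ge c_2/(4\varepsilon)$. Since $\|A^{\mathrm T}z_k\|\le2$, part (c) applies to $z_k$ for small $\varepsilon$. It gives

$$L_k\ge\|z_k\|_1/\sqrt m\ge c_4/\varepsilon.$$

Put $Q=\max(1,2C_4/c_4)$ and $i=k(Q\varepsilon)$. By (15), $L_i\le c_4/(2\varepsilon)$. Now (9) yields

$$\frac{c_4}{2\varepsilon}\le L_k-L_i\le\frac{CQ\varepsilon}\beta\sqrt{\frac{W_k}m},$$

which is the lower bound in (4).

Finally, let $k'$ be the first index with $\|r_{k'}\|\le\varepsilon^3\|b\|$. Part (a), and part (d) at $s=1/(2C_2)$, give $c\le\|b\|\le3$. By Lemma 3, either $E_{k'}<E_*$ or $E_{k'}^{3/2}\le C\varepsilon^3$. Thus $k'\ge k(C\varepsilon)$, and the lower bound follows. Every step before $k'$ has $\|r_j\|>\varepsilon^3\|b\|$, so (11) gives

$$W_{k'}\le W_{k(\varepsilon)}+\frac{10m\varepsilon^2}{\varepsilon^6\|b\|^2}\le Cm\varepsilon^{-4}.$$

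The bound on the number of iterations follows from $W_k\le mk$. □

**Remark 1.** The proof uses only that $\zeta_k$ is a restriction of $r_k$, satisfies (10), and is $(\eta/2)$-balanced. The upper bound does not need the last property. Theorem 1 therefore also holds for adaptive thresholds $\eta_k\ge\eta$, and, with $\eta=1/2$, for FDBK and every realization of GRK. For GRK we have $W_k=k$, so (4) determines the order of the number of iterations.

**Remark 2.** Unbalanced weights can do much better. Craig's method [23] has the form (2), and its error is at most $\|f(A^{\mathrm T}A)x^*\|$ for every polynomial $f$ of degree at most $k$ with $f(0)=1$. Take

$$f(\sigma^2)=\frac{\sin((2k+1)\phi)}{(2k+1)\sin\phi},\qquad\sigma=3\sin\phi.$$

Then $|f(\sigma^2)|\le\min(1,2/(k\sigma))$, and (5) gives $E_k\le C_2s+16C_2/(k^2s)$. With $s=\varepsilon^2/(2C_2)$, Craig's method needs $O(\varepsilon^{-2})$ iterations in the setting of Theorem 1. For fixed $\eta$, GGK needs at least the square of this order.

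## 3. Examples with Square Gaussian Matrices

We now let $m=n$ and allow arbitrary $\eta$-balanced weights in (2). They may be chosen with full knowledge of $A$ and $x^*$.

### 3.1. A Lower Bound for All Balanced Weights

**Theorem 2.** Let $m=n$, fix $b\ne0$, and let $x_0=0$. If $\beta n\ge K(\delta)$, then with probability at least $1-\delta$ the following holds. Every process (2) with $\eta$-balanced weights that achieves $\|x_k-x^*\|\le\frac12\|x^*\|$ satisfies

$$W_k\ge c_\delta\beta^2n^3,\qquad k\ge c_\delta\beta^2n^2.$$

*Proof.* Parts (a)–(c) of Lemma 1 and Lemma 2 concern only $A$. We assume that they hold, with total failure probability at most $\delta/2$.

Given $\Sigma$, the coordinates of $x^*=A^{-1}b$ along the right singular vectors are proportional to $\gamma_j/s_j$, where the $\gamma_j$ are independent standard normal variables. For $J\ge j_0=K_0$, part (b) gives

$$\mathbb E\Big[\sum_{j>J}\frac{\gamma_j^2}{s_j^2}\,\Big|\,\Sigma\Big]\le\frac{n^2}{c_1^2J},\qquad\frac{\gamma_1^2}{s_1^2}\ge\frac{\gamma_1^2n^2}{C_1^2K_0^2}.$$

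Choose $J=J(\delta)$ large and put $s=C_1J/n$. By Markov's inequality and the bounded density of $\gamma_1$, we have $\|P_sx^*\|\ge\frac34\|x^*\|$ except with probability $\delta/2$.

Normalize $\|x^*\|=1$. If the error has been halved, then $\frac14\le\|P_sx_k\|\le s\|z_k\|$, while $\|A^{\mathrm T}z_k\|\le\frac32$. For large $n$, part (c) gives $L_k\ge0.79/(4s)\ge c_\delta n$. Apply (9) with $i=0$, and then use $W_k\le nk$. □

**Remark 3.** Iterating (3) gives $E_k\le\mathrm e^{-S_k}E_0$, where $S_k$ is the sum of the subtracted terms. Edelman's estimate $\Pr(s_1\le u/n)\le Cu$ [24] and part (a) give $S_k\ge c_\delta\eta W_k/n^3$ with probability at least $1-\delta$. By Theorem 2, applied with $\eta/2$, GGK does not halve the error before $S_k\ge c_\delta\eta\beta^2$. Thus, for fixed $\eta$, the exponent $S_k$ cannot be multiplied by a factor tending to infinity with $n$, even on these typical systems.

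### 3.2. Balanced Weights That Attain the Bound

**Theorem 3.** Let $m=n\ge K(\delta)$ and $n^{-1/2}\le\eta\le1$. With probability at least $1-\delta$, for every $b$ and every $x_k$ there is an $\eta$-balanced $\zeta_k$ for which (2) gives

$$\|x_{k+1}-x^*\|^2\le\Big(1-\frac{c_\delta}{\beta^2n^2}\Big)\|x_k-x^*\|^2.$$

*Proof.* Define

$$N(e)=\max\Big\{\frac{|\zeta^{\mathrm T}Ae|}{\|A^{\mathrm T}\zeta\|}:\zeta\text{ is }\eta\text{-balanced}\Big\}.$$

The best step reduces the squared error by $N(e)^2$. We must show that $\|e\|\le C_\delta\beta nN(e)$ for all $e$. To do so, we decompose each left singular vector into balanced vectors.

Condition on a $\Sigma$ satisfying $s_n\le3$, part (b), and $s_1\ge c_\delta/n$. These conditions can be arranged to fail with probability at most $\delta/3$, and they imply $\sum_js_j^{-2}\le C_\delta n^2$. Put $p=3\sqrt\beta$. Let $M=\sqrt{8\ln(1/p)}$ if $p\le10^{-4}$, and $M=0$ otherwise.

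Fix $j$. Multiplying $u_j$ by an independent $\chi_n$ variable gives a standard Gaussian vector $g$. Let $\bar g$ be obtained by clipping its entries to $[-M,M]$.

*The large entries.* We have $g-\bar g=\int_M^\infty\psi_t\,dt$, where $\psi_t$ has entries $\operatorname{sign}(g_i)\mathbf 1\{|g_i|>t\}$. Each nonzero $\psi_t$ is $1$-balanced. With $H_j=\int_M^\infty\|\psi_t\|\,dt$, this gives

$$|(g-\bar g)^{\mathrm T}Ae|\le3H_jN(e),\qquad\|A^{\mathrm T}\bar g\|\le s_j\|g\|+3H_j. \tag{16}$$

For either choice of $M$, Minkowski's inequality gives

$$(\mathbb EH_j^2)^{1/2}\le\sqrt n\int_M^\infty\mathrm e^{-t^2/4}\,dt\le C\beta\sqrt n. \tag{17}$$

*The clipped vector.* If $M=0$, then $\bar g=0$ and this step is unnecessary. Otherwise let $I=\{i:|g_i|\le2p\}$ and

$$\mathcal B=\{w:\ w_i=3p\ (i\in I),\quad|w_i|\le|\bar g_i|/2\ (i\notin I)\}.$$

For $w\in\mathcal B$, all entries of $\bar g\pm w$ have modulus in $[p,3M/2]$. Both vectors are $\eta$-balanced, because

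$$\frac{p^2}{(3M/2)^2}=\frac\beta{\ln(1/(9\beta))}\ge\eta.$$

Put $\ell=\lceil1000pn\rceil$, and let $\mathcal V$ be spanned by $u_j$ and the first $\ell$ other columns of $U$. We claim that, except with probability $C\mathrm e^{-cpn}$, some $w\in\mathcal B\cap\mathcal V$ has $\|w\|\le3p\sqrt n$.

The pair $(g,\mathcal V)$ has the law of $(g,\operatorname{span}(g)+\operatorname{range}\Gamma)$, where $\Gamma$ is an independent $n\times\ell$ standard Gaussian matrix. Since $\|\Gamma\|\le3\sqrt n$ except with probability $\mathrm e^{-cn}$, it suffices to show that $\{\Gamma a:\|a\|\le p\}$ meets $\mathcal B$.

If these compact convex sets are disjoint, separation gives a unit vector $\lambda$ with

$$\|\Gamma^{\mathrm T}\lambda\|+\sum_{i\notin I}\omega_i|\lambda_i|<3\sum_{i\in I}\lambda_i\le3\sqrt{|I|},\qquad\omega_i=\frac{|\bar g_i|}{2p}. \tag{18}$$

Let $Z=\sum_i\mathrm e^{-\omega_i^2/2}$. Then $|I|\le2Z$ and $\mathbb EZ\le n(2p+\mathrm e^{-M^2/(8p^2)})\le3pn$. By Chernoff's bound, $Z\le6pn$ except with probability $\mathrm e^{-pn}$. Condition on such a $g$.

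Let $\Lambda$ be the set of unit vectors with $\sum_{i\notin I}\omega_i|\lambda_i|\le3\sqrt{|I|}$. For $\lambda\in\Lambda$ and a standard Gaussian vector $\gamma$,

$$\gamma^{\mathrm T}\lambda\le\|\gamma_I\|+\Big(\sum_{i\notin I}(|\gamma_i|-\omega_i)_+^2\Big)^{1/2}+3\sqrt{|I|}.$$

Since $\mathbb E(|\gamma_i|-\omega)_+^2\le\mathrm e^{-\omega^2/2}$, we obtain

$$\mathrm{gw}(\Lambda)+3\sqrt{|I|}\le7\sqrt{|I|}+\sqrt Z\le27\sqrt{pn}.$$

On the other hand, $\sqrt{\ell-1}\ge30\sqrt{pn}$. Gordon's inequality gives $\|\Gamma^{\mathrm T}\lambda\|>3\sqrt{|I|}$ on $\Lambda$, except with probability $\mathrm e^{-pn/2}$. This excludes (18) and proves the claim.

The vector $w$ satisfies

$$\|A^{\mathrm T}w\|\le(s_j+s_{\ell+1})\|w\|\le C(s_j+\beta)\sqrt n.$$

As $\bar g$ is the average of the balanced vectors $\bar g\pm w$,

$$|\bar g^{\mathrm T}Ae|\le\big(\|A^{\mathrm T}\bar g\|+\|A^{\mathrm T}w\|\big)N(e). \tag{19}$$

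*Summation over $j$.* Since $pn\ge n^{3/4}$, a union bound shows that the claim and the inequality $\|g\|\ge\sqrt n/2$ hold for all $j$, except with probability $\delta/3$. From (16) and (19),

$$|u_j^{\mathrm T}Ae|\le C\big(s_j+\beta+H_j/\sqrt n\big)N(e)$$

for every $j$ and every $e$. Consequently,

$$\|e\|^2=\sum_j\frac{(u_j^{\mathrm T}Ae)^2}{s_j^2}\le CN(e)^2\Big(n+\sum_j\frac{\beta^2+H_j^2/n}{s_j^2}\Big).$$

By (17) and Markov's inequality, the last sum is at most $C_\delta\beta^2n^2$, except with probability $\delta/3$. Finally, $n\le\beta^2n^2$ because $\beta\ge\eta\ge n^{-1/2}$. □

In the setting of Theorem 2 with $\eta\ge n^{-1/2}$, the least number of balanced projections that halves the error therefore has order $\eta^2\ln^2(\mathrm e/\eta)\,n^2$, with constants depending only on $\delta$. It also follows that the order $\beta$ in Lemma 2 is sharp in this range, since a larger order would improve Theorem 2 and contradict Theorem 3.

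## 4. Conclusion

On nearly square Gaussian systems with an independent solution, GGK with a fixed threshold uses $\Theta(m\varepsilon^{-4})$ rows for small $\varepsilon\gtrsim\kappa^{-1/2}$. On square Gaussian systems with a prescribed right-hand side, the exponent in (3) cannot be improved by more than a constant factor for fixed $\eta$, and no balanced weights avoid a quadratic number of iterations.

The constants have not been optimized, and the results do not cover the strongly rectangular matrices tested in [1]. For $\varepsilon$ below order $\kappa^{-1/2}$, Theorem 1 and (3) leave a gap of a factor $\ln(1/\varepsilon)$. For $\eta<1$, we determine the order of the row count of GGK but not that of its iteration count. Finally, the weights in Theorem 3 use knowledge of $A$, and we do not know whether GGK itself achieves the same gain as $\eta$ decreases.
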